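\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Elementary quantum algorithms for learning a hidden graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An OR query to a hidden graph reveals whether a chosen set of vertices spans an edge. We give a short proof of the theorem of Montanaro and Shao on learning a graph from quantum OR queries, in a stronger form. A graph with $m$ edges can be learned with $O(m)$ queries, and with $O(d\sqrt m\log^{5/2}(2m))$ queries if its maximum degree is $d$. Neither bound depends on the number of vertices, and no colorability assumption is needed.

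Both algorithms halve a set of vertices at random until every piece is independent. Their only quantum subroutine is group testing, which we solve directly by alternating the oracle with single-qubit rotations. The proof uses nothing beyond standard inequalities.
\end{abstract}

\section{Introduction}

A classical query with a yes-or-no answer yields at most one bit, but a quantum query can yield many more. For example, $k$ marked items among $n$ can be identified from $O(\sqrt k)$ quantum group tests, however large $n$ is~\cite{belovs}. Graph learning is the analogous problem for pairs of items. A graph $G$ with $n$ vertices and $m$ edges is hidden, and an \emph{OR query} tells us whether a chosen set of vertices contains both ends of some edge.

The main theorem of Montanaro and Shao on this problem~\cite[Theorem 7]{ms} is that a quantum algorithm can learn $G$, with probability at least $0.99$, from
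\begin{equation}\label{eq:ms1}
O\big(m\log(\sqrt m\log n)+\sqrt m\log n\big)
\end{equation}
OR queries, and that
\begin{equation}\label{eq:ms2}
O\big(d^2m^{3/4}\sqrt{\log n}\,\log m+\sqrt m\log n\big)
\end{equation}
queries suffice for $O(1)$-colorable graphs of maximum degree $d$. Here we prove both statements from first principles. The simpler argument also gives better bounds, which are listed below and compared with earlier ones in Table~\ref{tab}.

\begin{enumerate}
\item \textbf{(General graphs)} $O(m)$ queries suffice. This matches the $\Omega(m)$ lower bound of~\cite[Section 2.2]{ms}.
\item \textbf{(Bounded degree)} $O(d\sqrt m\log^{5/2}(2m))$ queries suffice for every graph of maximum degree $d$.
\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
 & $m$ edges & $m$ edges, degree $d$\\ \hline
\cite{ms} & $m\log(\sqrt m\log n)+\sqrt m\log n$ & $d^2m^{3/4}\sqrt{\log n}\log m+\sqrt m\log n$ (if $O(1)$-colorable)\\
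\cite{fh} & -- & $d\sqrt m\log(m/d)\log^{11/2}n$\\
Theorem~\ref{thm:main} & $m$ & $d\sqrt m\log^{5/2}(2m)$\\ \hline
\end{tabular}
\caption{Upper bounds on the number of quantum OR queries, up to constant factors.}
\label{tab}
\end{table}

\subsection{Summary of the techniques}

\textbf{General graphs.} Halving the vertex set at random, and recursing on each half that spans an edge, leaves only $O(\sqrt m)$ independent sets. There are $O(m)$ pairs of these sets, so we can afford to examine every pair. No merging is needed.

\medskip\noindent
\textbf{Bounded degree.} The earlier quantum algorithms learn the graphs on two sets, recolor them, and then decode the edges between them, at every level of a hierarchy. We instead delete the endpoints of crossing edges, without finding out which is joined to which. What remains is an independent set containing all the isolated vertices. Applied to random subsets of the vertices, this produces enough independent sets to rule out the non-edges.

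\medskip\noindent
\textbf{Group testing.} We slowly rotate one qubit per item from $\ket0$ to $\ket1$, calling the phase oracle after each step. The qubits of unmarked items complete the rotation, while the oracle holds the others near $\ket{0\cdots0}$. The analysis consists of writing down one almost invariant vector.

\subsection{Prior work}

\textbf{Quantum graph learning.} The proof in~\cite{ms} adapts the classical algorithms of Angluin and Chen~\cite{ac}. It peels off $O(\sqrt m\log n)$ independent sets and merges them in a binary tree, through a chain of five lemmas that use graph colorings, nonadaptive group testing designs and Belovs' theorem. We keep, and reprove, its elementary reduction from a pair of independent sets to group testing~\cite[Lemmas 2 and 3]{ms}.

The closest later work is by Ferber and Hardiman~\cite{fh}, who lowered the exponent $3/4$ in~\eqref{eq:ms2} to $1/2$ at the price of further factors of $\log n$. The observation that each level of a hierarchy of random partitions costs about $\sqrt m$ queries is theirs. Their proof learns all edges at each level, and uses Belovs' theorem, the Angluin--Chen algorithm, Vizing's theorem and concentration estimates for random equipartitions. None of these is needed below.

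\medskip\noindent
\textbf{Ruling out non-edges.} Random independent sets were used to certify non-edges in~\cite{ac}. Konrad, O'Sullivan and Traistaru~\cite{kot} did this by sampling vertices at rate about $1/d$, given an oracle for maximal independent sets. The outer loop of our bounded-degree algorithm is theirs, with a small change that removes the dependence on $n$. Lemma~\ref{lem:sieve} takes the place of their oracle.

\medskip\noindent
\textbf{Combinatorial group testing.} The quantum problem was introduced by Ambainis and Montanaro~\cite{am}. Belovs~\cite{belovs} obtained the optimal bound $O(\sqrt k)$ from the tightness of the adversary bound. A time-efficient algorithm with $O(\sqrt k\log k\log\log k)$ queries is given in~\cite{ms}, building on~\cite{abrw}. Our slow rotation is suggested by Belovs' solution, which integrates over all densities of the tested set. Freezing an evolution by frequent phase kicks is known as dynamical decoupling, a relative of the Zeno effect~\cite{vl,flp}. A similar alternating circuit was used for unstructured search in~\cite{jrw}, and eigenvectors of the kind we use are familiar from quantum walk search~\cite{akr}. We do not know of an earlier application of this circuit to group testing.

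\subsection{Preliminaries}

\textbf{Oracle model.} We identify subsets with bit-strings. A query to a boolean function $f$ is the map $\ket S\ket y\mapsto\ket S\ket{y\oplus f(S)}$. One query also implements the phase oracle $\ket S\mapsto(-1)^{f(S)}\ket S$. As in~\cite{ms,fh}, the parameters $m$ and $d$ are available to the algorithm.

\medskip\noindent
\textbf{Notation.} The graph $G=(V,E)$ is simple and has $m\ge1$ edges. For $U\subseteq V$, we write $e(U)$ for the number of edges of the induced subgraph $G[U]$, and $N(U)$ for the set of vertices with a neighbour in $U$. An edge is \emph{isolated} if it meets no other edge. Logarithms written $\log$ are to base $2$.

\medskip\noindent
\textbf{Combinatorial group testing.} An unknown subset $M$ of a known finite set of items is marked. A query $S$ returns $1$ if $S$ meets $M$, and $0$ otherwise.

\begin{thm}\label{thm:cgt}
There is a quantum algorithm which, without knowing $k=|M|$, outputs $M$ with certainty after an expected number $O(1+\sqrt{k\log(k+1)})$ of queries.
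\end{thm}

\noindent
\textbf{Outline of the paper.} Section~\ref{sec:graphs} deduces the graph learning theorem from Theorem~\ref{thm:cgt} by a classical argument. Section~\ref{sec:cgt} proves Theorem~\ref{thm:cgt}.

\section{Learning a graph with OR queries}\label{sec:graphs}

Let $A$ and $B$ be disjoint independent sets. For $S\subseteq A$, the set $S\cup B$ spans an edge exactly when $S$ meets $N(B)$. So Theorem~\ref{thm:cgt} finds $A\cap N(B)$, without error, at an expected cost of
\begin{equation}\label{eq:nbr}
O\big(1+\sqrt{k\log(k+1)}\big)\ \text{ OR queries, where } k=|A\cap N(B)|.
\end{equation}
In particular, the expected cost is $O(1+k)$.

We obtain independent sets from the \emph{bisection tree} of a set $R\subseteq V$. Its root is $R$, and each node $U$ is queried once. If $U$ is independent (possibly empty), it is a leaf. Otherwise it has two children, and each vertex of $U$ joins one of them according to a fresh fair coin. A tree with $t$ internal nodes takes $2t+1$ queries to build, and its $t+1$ leaves partition $R$ into independent sets.

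\begin{lem}\label{lem:tree}
If $e(R)=r\ge1$, then the bisection tree of $R$ satisfies
\[
\E\,t\le4\sqrt r
\qquad\text{and}\qquad
\E\sum_{U\text{ internal}}\sqrt{e(U)}\le\sqrt r\,(3+\log r).
\]
\end{lem}

\begin{proof}
Let $Y_j$ be the sum of $e(U)$ over the nodes at depth $j$. The two ends of an edge stay together through $j$ splits with probability $2^{-j}$, so $\E Y_j=r/2^j$.

An internal node has $1\le\sqrt{e(U)}\le e(U)$. Hence depth $j$ contributes at most $r/2^j$ to either expectation, and the depths with $2^j>\sqrt r$ contribute at most $2\sqrt r$ in total.

There are at most $1+\log r$ other depths. Depth $j$ has at most $2^j$ nodes, so together they have at most $2\sqrt r$ nodes. By Cauchy--Schwarz and Jensen, each of them contributes at most $\E\sqrt{2^jY_j}\le\sqrt r$ to the second expectation.
\end{proof}

For general graphs the leaves are all we need. For bounded degree we pass an independent set up the tree.

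\begin{lem}\label{lem:sieve}
Given $R\subseteq V$, a quantum algorithm can find an independent set $K(R)\subseteq R$ that contains every isolated vertex of $G[R]$ and neither end of any isolated edge of $G[R]$. The expected number of queries is $O(1+\sqrt{e(R)}\log^{3/2}(2m))$.
\end{lem}

\begin{proof}
Build the bisection tree of $R$, and put $K(U)=U$ at each leaf. At an internal node $U$, let $A$ and $B$ be the sets computed at its children. Form $K(U)$ from $A\cup B$ by finding and deleting $A\cap N(B)$ and $B\cap N(A)$.

We check the three properties for each $K(U)$, by induction from the leaves. The set $K(U)$ is independent because $A$ and $B$ are, and no edge between them survives. An isolated vertex of $G[U]$ is never deleted. If both ends of an isolated edge of $G[U]$ lie in one child, they are already missing from $A\cup B$. Otherwise each end is an isolated vertex of its own child, so one lies in $A$ and the other in $B$, and both are deleted.

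Each of the two deleted sets has at most $e(U)\le m$ elements. By~\eqref{eq:nbr}, the expected cost at an internal node $U$ is therefore $O(\sqrt{e(U)\log(2m)})$. Now apply Lemma~\ref{lem:tree}; if $e(R)=0$, the cost is one query.
\end{proof}

\begin{thm}\label{thm:main}
A graph $G$ with $m$ edges can be learned by a quantum algorithm, with probability at least $0.99$, using
\begin{enumerate}
\item[(a)] $O(m)$ OR queries;
\item[(b)] $O(d\sqrt m\log^{5/2}(2m))$ OR queries, if $G$ has maximum degree at most $d$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Build the bisection tree of $V$. For each pair of leaves $A,B$, find $A\cap N(B)$, and then find $B\cap N(\{v\})$ for each $v\in A\cap N(B)$. This lists every edge. Each call of the second kind returns at least one vertex, and each vertex it returns gives a new edge. So by~\eqref{eq:nbr} the expected total cost, given the tree, is $O(t^2+m)$.

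By Lemma~\ref{lem:tree} and Markov's inequality, $t\le800\sqrt m$ except with probability $1/200$. For such a tree the expected cost is $O(m)$. Aborting at $200$ times this bound adds at most $1/200$ to the failure probability.

\medskip
(b) By (a) we may assume that $d\le\sqrt m$. Put $p=1/(2d)$ and perform $\ell=\lceil16d^2\ln(400m^2)\rceil$ rounds. In each round, form $R$ by taking every vertex independently with probability $p$, and compute $K(R)$. Let $D$ be the set of vertices that lie in $R\setminus K(R)$ in some round. Output those pairs of vertices of $D$ that never lie together in a set $K(R)$.

Call a round \emph{good} for a pair $\{u,v\}$ if $R$ contains $u$ and $v$ but no other neighbour of either. This has probability at least $p^2(1-p)^{2d}\ge1/(16d^2)$. There are at most $2m^2$ pairs of non-isolated vertices of $G$. Hence all of these pairs have a good round, except with probability at most $2m^2e^{-\ell/(16d^2)}\le1/200$.

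Suppose that they do. An edge is isolated in $G[R]$ in its good round, so both of its ends are in $D$. It never lies in an independent set, so it is output. Conversely, let $u,v\in D$ be distinct and non-adjacent. Neither is isolated in $G$, since isolated vertices are never deleted. So the pair has a good round. In that round $u$ and $v$ are isolated in $G[R]$, and hence both lie in $K(R)$. The output is therefore exactly $E$.

Finally, $\E\sqrt{e(R)}\le\sqrt{\E\,e(R)}=p\sqrt m$. By Lemma~\ref{lem:sieve} and $d\le\sqrt m$, the expected number of queries is
\[
O\Big(d^2\log(2m)\Big(1+\frac{\sqrt m}{d}\log^{3/2}(2m)\Big)\Big)=O\big(d\sqrt m\log^{5/2}(2m)\big).
\]
Again we abort at $200$ times this bound, losing probability at most $1/200$.
\end{proof}

Theorem~\ref{thm:main} implies~\eqref{eq:ms1} and~\eqref{eq:ms2} for all values of the parameters. If $m=1$, both of our bounds are constant. If $m\ge2$, then $n\ge3$, so $\log(\sqrt m\log n)\ge1$ and (a) gives~\eqref{eq:ms1}. Since $\log^{5/2}(2m)=O(m^{1/4})$, part (b) gives~\eqref{eq:ms2}.

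\section{Combinatorial group testing}\label{sec:cgt}

It remains to supply the quantum subroutine.

\begin{proof}[Proof of Theorem~\ref{thm:cgt}]
A \emph{trial of length $T$} starts with one qubit per item, each in the state $\ket0$. Put $\epsilon=\pi/(2T)$, and repeat the following step $T$ times: apply the rotation
\[
\begin{pmatrix}\cos\epsilon&-\sin\epsilon\\ \sin\epsilon&\cos\epsilon\end{pmatrix}
\]
to every qubit, and then apply the phase oracle. Measure all the qubits, and query the set $S$ of items with outcome $1$. If the answer is $0$, output the complement of $S$. The algorithm runs trials of length $1,2,4,\dots$ until one gives an output.

The phase oracle acts as $2\ket{0^k}\bra{0^k}-I$ on the $k$ marked qubits, and as the identity on the rest. Each unmarked qubit thus ends in the state $\ket1$. So any output equals $M$, and a trial succeeds exactly when the marked qubits are found in the state $\ket{0^k}$. If $k=0$ the first trial succeeds, so assume $k\ge1$.

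We follow the marked qubits in the eigenbasis of the rotation. Its eigenvectors are $(\ket0\mp i\ket1)/\sqrt2$, with eigenvalues $e^{\pm i\epsilon}$. Write $\ket{\phi_s}$ for their tensor products, where $s\in\{\pm1\}^k$ lists the signs in the eigenvalues. Identify a function $h:\{\pm1\}^k\to\mathbb C$ with the vector $2^{-k/2}\sum_sh(s)\ket{\phi_s}$. Then $\|h\|^2=\E|h|^2$ for uniformly random $s$, the state $\ket{0^k}$ is the constant function $\mathbf 1$, and one step is the unitary
\[
Qh=2\,\E[e^{i\theta}h]-e^{i\theta}h,\qquad\text{where }\theta=\epsilon(s_1+\dots+s_k).
\]

Let $\chi$ be the indicator of the event $|\theta|\le\pi/2$. Define
\[
g=1-i\tan(\theta/2)=\frac{e^{-i\theta/2}}{\cos(\theta/2)}\quad\text{where }\chi=1,
\qquad g=0\quad\text{elsewhere}.
\]
In both cases $|g-1|\le|\theta|$, so $\|g-\mathbf 1\|\le\epsilon\sqrt k$. Also $e^{i\theta}g=\bar g$ and $g+\bar g=2\chi$, while $\E\bar g=\E\chi$ by the symmetry $s\mapsto-s$. Therefore $Qg-g=2(\E\chi-\chi)$. Hoeffding's inequality gives
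\[
\operatorname{Var}\chi\le\Pr[\chi=0]=\Pr\big[|s_1+\dots+s_k|>T\big]\le2e^{-T^2/(2k)},
\]
so $\|Qg-g\|\le3e^{-T^2/(4k)}$. Since $Q$ is unitary,
\[
\|Q^T\mathbf 1-\mathbf 1\|\le2\|g-\mathbf 1\|+T\|Qg-g\|\le\frac{\pi\sqrt k}{T}+3Te^{-T^2/(4k)}.
\]

The right-hand side is decreasing for $T\ge\sqrt{2k}$. At $T_0=10\sqrt{k\log(k+1)}$ it is at most $\pi/10+30k(k+1)^{-25}<1/2$. Hence every trial of length at least $T_0$ fails with probability at most $1/4$. The shorter trials cost $O(T_0)$ queries altogether, and the remaining ones cost $O(T_0)\sum_{j\ge0}2^j4^{-j}=O(T_0)$ in expectation.
\end{proof}

\section{Outlook}

Random bisection and one simple circuit suffice for both bounds of Montanaro and Shao, and give the optimal query complexity for general graphs. For matchings and cycles, a factor of $\log^{5/2}m$ still separates Theorem~\ref{thm:main} from the $\Omega(\sqrt m)$ lower bound noted in~\cite{ms,fh}. One logarithm comes from the depth of the tree, one from the number of rounds, and the remaining half from Theorem~\ref{thm:cgt}. We do not know whether $O(\sqrt m)$ queries suffice for these graphs.

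\end{document}
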